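# Sharp Group Selection Consistency of Spike and Slab Posteriors under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing consistency results for Bayesian group selection in linear regression require each active group to stand out after the other active groups are projected away. This is impossible once those groups span the sample space. We determine how strong the groups actually need to be when the covariates are independent standard normal. The threshold is explicit, has an exact leading constant, and depends on the whole profile of group norms through an effective noise level. We propose a spike and slab prior that uses no knowledge of the sparsity, the signal strengths or the error variance, and prove strong selection consistency above the threshold. Below it, no procedure succeeds uniformly over vectors with approximately the same profile. The two results match for $G$ groups of common size $m$, of which $s\le G/2$ are active. They assume $s\log G=o(n)$, $m\log G=o(n^2)$, polynomial bounds in $G$ on the sample size and the scales, and an effective noise of the same order as the error variance. The number of active coefficients may greatly exceed $n$.

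**Keywords:** group selection, spike and slab priors, strong selection consistency, sharp threshold, effective noise.

## 1 Introduction

Predictors in high dimensional regression often come in groups, such as the markers of a gene or the genes of a pathway. The question of interest is then which groups matter. Answering it should take less data than estimating every coefficient in those groups, and this paper quantifies how much less.

Consider the model
$$Y=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),\tag{1.1}$$
where $X_g$ is $n\times m_g$. Let $t=\{g:\beta_g\ne0\}$, $s=|t|$ and $r=\sum_{g\in t}m_g$. A posterior has *strong selection consistency* if the probability it assigns to $t$ tends to one (Johnson and Rossell, 2012).

Building on Narisetty and He (2014), Yang and Narisetty (2020, Theorem 2.1) proved this property for group spike and slab priors under fixed designs. Their sensitivity condition concerns the part of each active signal $X_g\beta_g$ that is orthogonal to the other active groups. When the true model has full rank, the squared norm of this part must be at least of order $\sigma^2r\log G$. When the other active groups span $\mathbb R^n$, the condition cannot hold. Ning et al. (2020) obtained selection consistency under compatibility conditions, and Lee and Cao (2021) treated logistic regression. On the frequentist side, Lounici et al. (2011) and Liu et al. (2025) use coherence or restricted isometry conditions, and Zhang et al. (2026) use lower bounds on the approximation errors of submodels. Conditions of these kinds also fail when the nonzero coefficients greatly outnumber the observations.

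The limits of selection are better understood in sequence models, where groups do not interfere. Butucea et al. (2018) found the sharp threshold for single variables, and Gao (2019) studied chi-square observations with fixed degrees of freedom. Butucea et al. (2023) gave necessary and sufficient conditions for groups of size $m$, with the rate $\log G+\sqrt{m\log G}$. In a model with many independent signal vectors, Ramesh et al. (2019) showed that a common support can be recovered even when the vectors cannot.

We solve the regression problem for independent Gaussian covariates, under the growth conditions of Section 2.3. For groups of size $m$, the $j$th weakest active group needs $n\|\beta_g\|^2$ to exceed $\omega\Lambda(m,j)$. Here $\Lambda(m,j)\asymp\log G+\sqrt{m\log G}$ is explicit, and $\omega$ solves the effective interference equation of Tse and Hanly (1999). One prior attains this threshold for all admissible profiles of group norms, and knowing the profile would not improve the constant. When $r\le n/2$, this lowers the order of the signal requirement of Yang and Narisetty (2020) by the factor $s\min\{m,\sqrt{m\log G}\}$. The result remains valid when $r/n\to\infty$. To our knowledge, neither the threshold for general profiles nor its attainment by a posterior has appeared in the literature.

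Our theorem does not contain theirs, because we change the prior and take the design to be random. Some randomness is needed in the new regime. If the other active groups span $\mathbb R^n$, then $\beta_g$ can be set to zero without changing $X\beta$, so no guarantee at a fixed $X$ can hold for all directions of $\beta$.

Section 2 gives the model and the main results. Section 3 applies them to particular signals and to correlated designs with known covariance. Section 4 concludes, and the proofs of the theorems follow in the Supplementary Material.

## 2 Bayesian Group Selection

Write $L=\log G$, $a_g=\|\beta_g\|$ and $K_g=X_gX_g'/m_g$. The symbols $\beta$ and $\sigma^2$ always denote the true, nonrandom parameters.

### 2.1 Model

We use the hierarchy
$$\begin{aligned}
Y\mid X,b,v_0&\sim N(Xb,v_0I),\\
b_g\mid Z_g,v_g&\sim(1-Z_g)\,\delta_0+Z_g\,N(0,v_gm_g^{-1}I_{m_g}),\\
v_g\mid Z_g=1&\sim\text{Uniform}(\mathcal V),\qquad \mathcal V=\{e^{i/n}:i\in\mathbb Z,\ |i|\le nL^2\},\\
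Z_g&\sim\text{Bernoulli}(q),\qquad q=1/(GL),
\end{aligned}\tag{2.1}$$
independently over groups, with Lebesgue measure on $(0,\infty)$ as the prior for $v_0$. We put $v_g=0$ when $Z_g=0$ and identify $Z$ with $\{g:Z_g=1\}$.

Two features distinguish (2.1) from the prior of Yang and Narisetty (2020). Each group has its own slab scale, so a large weak group is not charged for all of its dimensions. The flat prior on $v_0$ lets variance move between the error and a group at no cost.

### 2.2 Posterior Distribution of Z

Let $\theta=(v_0,\dots,v_G)$, with prior $\Pi$. Put $\Sigma_\theta=v_0I+\sum_gv_gK_g$, and let $\phi_\theta$ be the $N(0,\Sigma_\theta)$ density. Integrating out $b$ gives
$$\Pi(Z=k\mid Y,X)=\frac1M\int_{\{Z=k\}}\phi_\theta(Y)\,\Pi(d\theta),\qquad M=\int\phi_\theta(Y)\,\Pi(d\theta).\tag{2.2}$$
For $n\ge3$, $M$ is finite almost surely. Indeed, the part with $v_0\le1$ is integrable in $Y$, and $\phi_\theta\le(2\pi v_0)^{-n/2}$ handles the rest.

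**Proposition 2.1.** *If $n\ge3$ and $X$ has independent $N(0,1)$ entries, independent of $\epsilon$, then for every $\beta$,*
$$\mathbb E\,\Pi(Z\not\subset t\mid Y,X)\le Gq/(1-q).$$

*Proof.* Fix $g\notin t$, and let $M_0,M_1$ be the marginal likelihoods given $Z_g=0,1$. The block $X_g$ is independent of $Y$ and of the other blocks $X_{-g}$, and $X_gb_g\sim N(0,\|b_g\|^2I)$. Averaging the likelihood over $X_g$ therefore replaces $v_0$ by $v_0+\|b_g\|^2$. Since the prior on $v_0$ is flat, $\mathbb E(M_1\mid Y,X_{-g})\le M_0$. Now use $\Pi(Z_g=1\mid Y,X)\le qM_1/\{(1-q)M_0\}$ and sum over $g$. ∎

Thus the inclusion Bayes factor is a conditional e-value, in the spirit of the model-X tests of Grünwald et al. (2024). The inequality is a form of the superharmonicity exploited by Stein (1981).

### 2.3 Theoretical Results

**Effective noise.** Let $\omega$ be the unique positive solution of
$$\frac{\sigma^2}{\omega}+\frac1n\sum_{g\in t}\frac{m_g\lambda_g}{m_g+\lambda_g}=1,\qquad \lambda_g=\frac{na_g^2}{\omega}.\tag{2.3}$$
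Equivalently, $\omega=\sigma^2+\sum_{g\in t}a_g^2m_g/(m_g+\lambda_g)$. A group with $\lambda_g\ll m_g$ acts as noise, while a group with $\lambda_g\gg m_g$ uses up $m_g$ degrees of freedom. We have $\sigma^2\le\omega\le\sigma^2+\|\beta\|^2$, and $\omega\le\sigma^2n/(n-r)$ if $r<n$.

**Threshold.** Let $f(y)=y-\log(1+y)$. For a group size $m$, define $\kappa>0$ by $mf(\kappa)=2L$, and put $w=m(1+\kappa)$. For $c\ge0$, let
$$\ell(c)=\tfrac12\{c^2w-mf(c)\},\qquad \Lambda_c=(1+c)(m\kappa+cw).$$
The function $\ell$ increases from $0$ to $\infty$. For $1\le j\le G$, define $c_j$ by $\ell(c_j)=\log j$ and set $\Lambda(m,j)=\Lambda_{c_j}$. Expanding $f$ gives
$$\Lambda(m,j)=(1+o(1))\begin{cases}2(\sqrt L+\sqrt{\log j})^2,&m/L\to0,\\ 2\sqrt m\,(\sqrt L+\sqrt{\log j}),&m/L\to\infty.\end{cases}\tag{2.4}$$

All quantities may vary with $n\to\infty$, except for an arbitrary constant $A\ge2$. The conditions are:

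(C.1) *Design:* $X$ has independent $N(0,1)$ entries and is independent of $\epsilon$.

(C.2) *Dimensions:* $1\le s\le G/2$, $n\le G^A$, $sL=o(n)$ and $L\max_{g\in t}m_g=o(n^2)$.

(C.3) *Scales:* $\sigma^2\ge G^{-A}$, $\sigma^2+\|\beta\|^2\le G^A$ and $\omega\le A\sigma^2$.

(C.4) *Group sizes:* either the active groups have a common size, or $rsL=o(n^2)$.

The bound on $\omega$ holds whenever $r\le(1-1/A)n$. It also holds for any $r$ if $\|\beta\|^2\le(A-1)\sigma^2$. The sizes of the inactive groups are unrestricted.

**Theorem 2.1.** *Assume (C.1)–(C.4). Suppose that, for a fixed $\eta>0$, the active groups can be listed as $g_1,\dots,g_s$ so that*
$$n\|\beta_{g_j}\|^2\ge(1+\eta)\,\omega\,\Lambda(m_{g_j},j),\qquad j=1,\dots,s.\tag{2.5}$$
*Then the model (2.1) has strong selection consistency: $\Pi(Z=t\mid Y,X)\xrightarrow{P}1$.*

For the converse, let all groups have size $m$. For $\zeta\in(0,1)$, let $\mathcal C_\zeta(\beta)$ be the set of vectors $b$ such that, for some permutation $\pi$ of the groups, $\big|\|b_{\pi(g)}\|-a_g\big|\le\zeta a_g$ for every $g$. Let $a_{(1)}\le\dots\le a_{(s)}$ be the ordered active norms.

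**Theorem 2.2.** *Assume (C.1)–(C.3), with all groups of size $m$. Suppose that, for a fixed $\eta>0$ and some $j=j_n\le s$,*
$$na_{(j)}^2\le(1-\eta)\,\omega\,\Lambda(m,j).\tag{2.6}$$
*Then for every fixed $\zeta\in(0,1)$,*
$$\sup_{\hat t}\ \inf_{b\in\mathcal C_\zeta(\beta)}P_b\big(\hat t=\{g:b_g\ne0\}\big)\to0.$$
*The supremum includes selectors that know $\sigma^2$, $s$ and $a_{(1)},\dots,a_{(s)}$.*

On $\mathcal C_\zeta(\beta)$ the effective noise changes by a factor between $(1-\zeta)^2$ and $(1+\zeta)^2$. Since Theorem 2.1 applies to arbitrary sequences, (2.5) gives consistency uniformly over $\mathcal C_\zeta(\beta)$ for small $\zeta$. The two theorems therefore match on the same classes, and the transition occurs where $\min_j na_{(j)}^2/\{\omega\Lambda(m,j)\}$ crosses one.

For a common size $m$, (2.3) and (2.5) imply $n\ge sm\kappa/(1+\kappa)$. If $m/L\to\infty$ and $s\to\infty$, the last two parts of (C.2) then hold automatically.

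## 3 Applications to Specific Models

### 3.1 Signal Profiles

In this subsection all groups have size $m$, and (C.1)–(C.3) hold.

*Fewer coefficients than observations.* If $r<n$, it suffices that
$$(n-r)\min_{g\in t}a_g^2\ge(1+\eta)\sigma^2\Lambda(m,s).$$
For $r\le n/2$, this replaces the order $sm\log G$ in Yang and Narisetty (2020) by $\log G+\sqrt{m\log G}$.

*A weak group behind a saturated model.* Let $m=\sqrt n$ and $G=n^2$. Take $\sqrt n$ equally strong groups with total squared norm $90\sigma^2$, and one further group with $a_g^2=o(\sigma^2)$. The strong groups span $\mathbb R^n$, so projecting them out leaves nothing. Treating them as noise gives the variance $91\sigma^2$. Equation (2.3) gives instead $\omega/\sigma^2\to10$. The threshold for the weak group is therefore $na_g^2=20\sigma^2\sqrt{m\log G}$.

*Equal norms.* Let $m/L\to\infty$ and $\|\beta\|^2\asymp\sigma^2$, with equal active norms. At and below the threshold, $\lambda_g=o(m)$, so $\omega=(1+o(1))(\sigma^2+\|\beta\|^2)$. The critical sample size, which the posterior attains, is
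$$2s\,(1+\sigma^2/\|\beta\|^2)\sqrt m\,(\sqrt{\log G}+\sqrt{\log s}).$$

### 3.2 Correlated Designs with Known Covariance

Let the rows of $X$ be independent $N(0,\Gamma)$ with $\Gamma$ known, as in Candès et al. (2018). Suppose $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$, where $\Gamma_0$ is positive definite and block diagonal along the groups, $\Gamma_1,\Gamma_2\succeq0$, and $\Gamma_1$ has rank $k<n$.

Then $X$ can be represented as $W\Gamma_0^{1/2}+F_1+F_2$, for independent Gaussian matrices with row covariances $I,\Gamma_1,\Gamma_2$. Draw $(W,F_1,F_2)$ from its conditional law given $X$. Let $O$, a function of $F_1$, have $n-k$ orthonormal columns with $O'F_1=0$.

**Corollary 3.1.** *Suppose (C.2)–(C.4) and (2.5) hold for the sample size $n-k$, the coefficients $\Gamma_0^{1/2}\beta$ and the error variance $\sigma^2+\beta'\Gamma_2\beta$. Then (2.1), applied to $(O'Y,O'W)$, has strong selection consistency.*

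*Proof.* We have $O'Y=O'W\,\Gamma_0^{1/2}\beta+O'(F_2\beta+\epsilon)$. This model satisfies (C.1) and has the same active groups. ∎

For example, a known common correlation $\varrho\in(0,1)$ among all covariates costs at most one observation and a factor $1-\varrho$ in squared signal. We do not claim that the corollary is sharp.

## 4 Conclusion

For independent Gaussian covariates and groups of equal size, under (C.2) and (C.3), a spike and slab posterior selects the true groups down to the information-theoretic threshold of each signal profile. It does so even when the active coefficients far outnumber the observations. The sharp threshold for correlated groups, the regime $n\asymp s\log G$ and the case $\omega/\sigma^2\to\infty$ are not settled here. We also make no claim about the cost of computing the posterior.

## Supplementary Material

### S.1 Preliminaries

It suffices to prove each theorem along a further subsequence of any subsequence. We take $\eta<1$ and $n$ large. The letter $C$ denotes constants depending only on $A$. The letter $c_0$ denotes positive constants that do not depend on $n$ but may depend on other fixed quantities.

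Dividing $Y$ by $\sqrt\omega$, we assume $\omega=1$. Then $1/A\le\sigma^2\le1$, $\|\beta\|^2\le G^{2A}$ and $\lambda_g=na_g^2$. The rescaled grid has at most $3nL^2$ points, with consecutive ratio $e^{1/n}$, and its range contains $[G^{-C},G^C]$ for every fixed $C$.

For a standard normal vector $z$ and $Q\succeq0$, we use
$$P\big(|z'Qz-\operatorname{tr}Q|>2\|Q\|_F\sqrt y+2\|Q\|y\big)\le2e^{-y}\tag{S.1}$$
(Laurent and Massart, 2000, Lemma 1). Diagonalizing $Q$ also gives
$$\log\mathbb Ee^{z'Qz-\operatorname{tr}Q}\le2\|Q\|_F^2\qquad\text{if }\|Q\|\le1/4.\tag{S.2}$$

**Lemma S.1.** *Let $\alpha=\kappa/(1+\kappa)$ and $J(c,\lambda)=\frac12\{m\log(1+c)+\lambda c/(1+c)-cw\}$.*

(a) *$\alpha w=m\kappa$ and $2L\le\alpha m\kappa\le4L$. Hence $m\kappa\asymp L+\sqrt{mL}$, which is $o(n)$ for active groups.*

(b) *For $j\le G$, $c_j\le\alpha$ and $m\kappa\le\Lambda(m,j)\le4m\kappa$.*

(c) *For $c,\delta\ge0$, $\Lambda_{c+\delta\alpha}\le(1+\delta)^2\Lambda_c$ and $\ell(c+\delta\alpha)\ge\ell(c)+\delta^2L/2$.*

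(d) *$J(c,\lambda)=\ell(c)+(\lambda-\Lambda_c)\,c/\{2(1+c)\}$.*

*Proof.* Part (a) follows from $y^2/\{2(1+y)\}\le f(y)\le y^2/(1+y)$. For (b), direct calculation gives
$$2\{\ell(\alpha)-L\}/m=\log(1+2\kappa)-2\kappa/(1+\kappa).$$
The right side vanishes at $\kappa=0$ and is nondecreasing. Part (c) follows from (a) and $\ell'(c)\ge cw/2$. Part (d) is substitution. ∎

Write $P$ for the true law of $(X,Y)$, and $P_\theta$ for its law under (2.1) given $\theta$. A subscript $*$ refers to $\theta_*=(\sigma^2,a_1^2,\dots,a_G^2)$, and $\Omega_\theta=\Sigma_\theta^{-1}$. Call a statistic *invariant* if it depends only on $Y$ and the $K_g$. Rotating within groups shows that its law depends on the coefficients only through their group norms.

**Lemma S.2.** *If $F\in[0,1]$ is invariant, then $(\mathbb EF)^2\le G^{Cs}\,\mathbb E_*F$.*

*Proof.* Under $P_*$, the event that $\|b_g\|^2/a_g^2\in[1,1+G^{-3A}]$ for all $g\in t$ has probability at least $G^{-Cs}$, since $m_g\le G^{2A}$. Given such norms, we may take $b_g$ in the direction of $\beta_g$, and then $\|b-\beta\|^2\le\sigma^2/n$. Hence
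$$\mathbb E_b(dP/dP_b)^2=\mathbb Ee^{\|X(b-\beta)\|^2/\sigma^2}\le(1-2/n)^{-n/2}\le4.$$
By Cauchy–Schwarz, $(\mathbb EF)^2\le4\,\mathbb E_bF$. Average over these norms. ∎

For $D\subset t$, we may regard the groups in $D$ as part of the error. Put
$$a_D^2=\sum_{g\in D}a_g^2,\qquad \sigma_D^2=\sigma^2+a_D^2,\qquad \xi_D=\epsilon+\sum_{g\in D}X_g\beta_g,$$
and $\Omega_D=(\sigma_D^2I+\sum_{g\in t\setminus D}a_g^2K_g)^{-1}$. Let $\omega_D$ be the effective noise of this reduced model.

**Lemma S.3.** *Let $a_D^2\le2$. Then $1-2A\max_{g\in D}(\lambda_g/m_g)\le1/\omega_D\le1$. For fixed $\delta>0$, with probability at least $1-e^{-c_0n}$, each of*
$$\operatorname{tr}\Omega_D,\qquad\|\Omega_DY\|^2,\qquad\xi_D'\Omega_DY/\sigma_D^2$$
*is within $\delta n$ of $n/\omega_D$. The constant $c_0$ does not depend on $D$.*

*Proof.* The number $1/\omega_D$ solves $F_D(y)=1$, where
$$F_D(y)=\sigma_D^2y+\sum_{g\in t\setminus D}\frac{a_g^2y}{1+\lambda_gy/m_g}.$$
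The first claim follows from $F_D'\ge1/A$ and $0\le F_D(1)-1\le a_D^2\max_D\lambda_g/m_g$.

For the trace we use the leave-one-out argument of Silverstein and Bai (1995). Write $\Omega_D^{-1}=\sigma_D^2I+\sum_id_ix_ix_i'$, summing over columns. Let $\Omega^{(i)}$ be the inverse without the $i$th term, and put $Q_i=x_i'\Omega^{(i)}x_i$. The Sherman–Morrison formula gives
$$n=\sigma_D^2\operatorname{tr}\Omega_D+\sum_i\frac{d_iQ_i}{1+d_iQ_i},\qquad|\operatorname{tr}\Omega^{(i)}-\operatorname{tr}\Omega_D|\le A.$$
Let $y=\operatorname{tr}\Omega_D/n$. Since $\log r=o(n)$, (S.1) gives $\max_i|Q_i/n-y|\le\delta$ with probability at least $1-e^{-c_0n}$. Then $F_D((y-\delta)_+)\le1\le F_D(y+\delta)$, so $|y-1/\omega_D|\le\delta$.

If the reduced model has Gaussian coefficients, then $\Omega_DY\sim N(0,\Omega_D)$ given its design. So (S.1), followed by Lemma S.2 for that model, handles $\|\Omega_DY\|^2$. The factor $G^{Cs}$ is harmless because $sL=o(n)$.

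Finally, write $Y=\mu+\xi_D$ and condition on the reduced design. By (S.1), $\xi_D'\Omega_D\xi_D$ concentrates at $\sigma_D^2\operatorname{tr}\Omega_D$. The remaining term $\xi_D'\Omega_D\mu$ is $N(0,\sigma_D^2\|\Omega_D\mu\|^2)$. Here $\|\Omega_D\mu\|\le\|\Omega_DY\|+A\|\xi_D\|\le C\sqrt n$, except with probability $e^{-c_0n}$. ∎

### S.2 Localization of the Posterior

Sections S.2–S.4 assume the hypotheses of Theorem 2.1, so $a_g^2\ge1/n$ on $t$. This section adapts the prior mass and testing method of Schwartz (1965) and Ghosal et al. (2000).

Let $U=G^{4A}$ and $\Theta_0=\{\theta:Z\subset t,\ v_0\le8U\}$. With probability tending to one, $\|Y\|^2\le U$. The empty model with $v_0\in[U,2U]$ then gives $M\ge C^{-1}U(4\pi U)^{-n/2}$. Consequently $\Pi(v_0>8U\mid Y,X)\le C2^{-n}$. Together with Proposition 2.1, this shows that the posterior concentrates on $\Theta_0$.

**Lemma S.4.** *Let $\mathcal D_\theta$, $\theta\in\Theta_0$, be jointly measurable invariant events, and let $\psi/(sL)\to\infty$. Suppose each $\theta$ satisfies one of the following:*

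(i) *$P_\theta(\mathcal D_\theta)\le e^{-\psi}$;*

(ii) *$v_0\ge\sigma^2/2$ and $\mathbb E_X\int_{\mathcal D_\theta}\min(\phi_\theta,\phi_*)\,dy\le e^{-\psi}$.*

*Then the posterior mass of $\{\theta\in\Theta_0:\mathcal D_\theta\text{ occurs}\}$ tends to zero under $P$.*

*Proof.* Multiplying each coordinate of $\theta$ by a factor in $[1,e^{1/n}]$ reduces $\phi_\theta$ by at most the factor $e^{-1/2}$. Let $\theta=\theta_*$, or let $\theta\in\Theta_0$ have $v_0\ge\sigma^2/2$. The resulting neighborhood has prior mass at least $(1-q)^G(q/|\mathcal V|)^s\sigma^2/(2n)\ge G^{-Cs}$. Hence $M\ge G^{-Cs}\phi_\theta(Y)$ for these $\theta$.

It follows that $\phi_*\phi_\theta/M\le G^{Cs}\phi_\theta$ in case (i), and $\phi_*\phi_\theta/M\le G^{Cs}\min(\phi_\theta,\phi_*)$ in case (ii). By Fubini's theorem, the posterior mass has $P_*$-expectation at most $8UG^{Cs}e^{-\psi}$. Apply Lemma S.2. ∎

**Two regimes.** Passing to a subsequence, either $n^2/(rsL)\to\infty$ or this ratio is bounded. Call the second case *critical*. In that case the active groups have a common size $m$ by (C.4), and $n=O(s\sqrt{mL})$. By (C.2), $m/L\to\infty$ and $s\to\infty$, so $\kappa\to0$. By (2.3) and $\lambda_g\ge m\kappa$, we have $n\ge sm\kappa/2$. Thus
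$$n\asymp sm\kappa\asymp s\sqrt{mL},\qquad n^2/r\asymp sL\qquad\text{in the critical case.}\tag{S.3}$$
In both regimes, $\min_{g\in t}n^2/(m_gsL)\to\infty$.

**Test statistics.** Let $H=\{g\in t:\lambda_g/(m_g+\lambda_g)\ge1-1/(2A)\}$. The two forms of (2.3) give
$$\sum_{g\in H}m_g\le\Big(1-\frac1{2A}\Big)n,\qquad\sigma^2+\sum_{g\notin H}a_g^2\le2A.$$
For $S\subset t$, let $X_S$ collect its $m_S$ columns. Let $Y_S$ be the projection of $Y$ on the orthogonal complement of the groups in $H\setminus S$. This space has dimension $n_S\ge n/(2A)$. Following the moment method of Dicker (2014), put
$$\hat V_S=\frac{\|Y_S\|^2}{n_S},\qquad\hat h_S=\frac1{n_S}\Big(\frac{\|X_S'Y_S\|^2}{\|Y_S\|^2}-m_S\Big).$$

Suppose the data come from any fixed $b$ supported in $t$, with error variance $v_0$. Let $V=v_0+\sum_{g\notin H\setminus S}\|b_g\|^2$ and $h=\|b_S\|^2/V$. Then $\|Y_S\|^2/V\sim\chi^2_{n_S}$. For nonempty $S$, the conditional law of $\|X_S'Y_S\|^2/\|Y_S\|^2$ given $Y_S$ is that of
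$$\chi^2_{m_S-1}+\big(\sqrt{h/V}\,\|Y_S\|+\sqrt{1-h}\,z\big)^2,$$
with $z$ an independent standard normal variable. For empty $S$, $\hat h_S=h=0$. So for fixed $\delta>0$,
$$|\hat V_S/V-1|\le\delta\quad\text{and}\quad|\hat h_S-h|\le\delta,\tag{S.4}$$
except with probability $C\exp\{-c_0\min(n,n^2/m_S)\}$.

**Lemma S.5.** $\Pi(v_0<\sigma^2/2\mid Y,X)\xrightarrow{P}0$.

*Proof.* For $D\subset t\setminus H$, put $S=t\setminus(H\cup D)$ and
$$\mathcal A_D=\{\hat V_S\le4A,\ \hat V_S(1-\hat h_S)\ge3\sigma^2/4\}.$$
This event is determined by $Y$ and the blocks outside $D$. Under $P$ we have $V\le2A$ and $V(1-h)\ge\sigma^2$. Under $P_\theta$ with $Z\subset t\setminus D$, conditionally on $b$, we have $V(1-h)=v_0$. If also $v_0<\sigma^2/2$, then (S.4) with a small $\delta$ yields
$$P(\mathcal A_D^c)+P_\theta(\mathcal A_D)\le C\exp\{-c_0\min(n,n^2/r)\}.\tag{S.5}$$
Outside the critical case, Lemma S.4(i) applied to $\mathcal A_\emptyset$ completes the proof.

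In the critical case, (S.5) gives only $e^{-c_0sL}$, and we must account for the prior up to factors $e^{o(sL)}$. Let $R_n=\min(\kappa^{-1/2},L)$, and call $g\in t$ *weak* if $\lambda_g\le R_nm\kappa$. Weak groups have $\lambda_g=o(m)$, lie outside $H$, and have total squared norm at most $2$. By (2.3) and (S.3), at most $2n/(R_nm\kappa)=o(s)$ active groups are not weak.

*Step 1: a lower bound on $M$.* Let $P_\circ$ be the law of the data when the directions of the $\beta_g$ are independent and uniform. Let $\phi_\circ$ be the corresponding density of $Y$ given $X$. Invariant statistics have the same law under $P_\circ$ and $P$. We claim that, with $P_\circ$-probability tending to one,
$$M\ge G^{-s}e^{-o(sL)}\phi_\circ(Y).\tag{S.6}$$

Under $P_*$, the event $\|b_g\|\in[a_g,a_g+n^{-1/2}]$ has probability at least $c_0$ for a weak group, and at least $G^{-C}$ for any other active group. Restrict the mixture defining $\phi_*$ to these events, and couple the directions. Convexity of the Kullback–Leibler divergence gives
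$$\mathbb E_X\mathrm{KL}(\phi_\circ,\phi_*)\le o(sL)+s/(2\sigma^2)=o(sL).$$

Let $\mathcal N$ be the set of $\theta$ with $Z=t$ such that:

- for weak $g$, $d_g:=v_g-a_g^2\in[0,\sqrt m/n]$;
- for the other active groups, $v_g$ is $a_g^2$ rounded up to the grid;
- $v_0-\sigma^2+\sum_{\rm weak}d_g\in[0,\sigma^2/n]$.

The window of a weak group has relative width $\sqrt m/\lambda_g\ge c_0/(R_n\sqrt L)$. This is much larger than $1/n$, so the window has prior probability at least $L^{-4}$. Therefore $\Pi(\mathcal N)\ge G^{-s}e^{-o(sL)}$.

For $\theta\in\mathcal N$, put $\tilde\Sigma=\Sigma_*+\sum_{\rm weak}d_g(K_g-I)$, with normal density $\tilde\phi$. Since $\sum d_g=O(L^{-1/2})$, we have $\sigma^2I/2\preceq\tilde\Sigma\preceq\Sigma_\theta\preceq(1+2/n)\tilde\Sigma$. Hence $\phi_\theta\ge\tilde\phi/e$. Bounding the divergence by its symmetrized version,
$$\mathbb E_X\mathrm{KL}(\phi_*,\tilde\phi)\le C\,\mathbb E\|\tilde\Sigma-\Sigma_*\|_F^2=C\sum_{\rm weak}d_g^2\,\frac{n(n+1)}m\le Cs.$$
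The densities $\phi_\circ$ and $\phi_*$ have the same second moments, so $\mathrm{KL}(\phi_\circ,\tilde\phi)=\mathrm{KL}(\phi_\circ,\phi_*)+\mathrm{KL}(\phi_*,\tilde\phi)$. The negative part of a log likelihood ratio has mean at most one. Thus $\mathbb E_\circ\{\log(\phi_\circ/\phi_\theta)\}_+=o(sL)$, uniformly on $\mathcal N$. Jensen's inequality over $\mathcal N$ and Markov's inequality give (S.6).

*Step 2: the cost of omitted groups.* For a set $D$ of weak groups, let
$$T_D=\|X_D'\Omega_DY\|^2/\|\Omega_DY\|^2.$$
Put $\mathcal B_D=\{T_D\ge|D|w\}$ if $|D|\ge s/\sqrt L$. Otherwise let $\mathcal B_D$ be the sure event.

Under $P$, given $\xi_D$ and the blocks outside $D$, the statistic $T_D$ is a $\chi^2_{|D|m-1}$ variable plus an independent squared normal variable. The normal variable has variance at most one and mean $a_D\xi_D'\Omega_DY/(\sigma_D^2\|\Omega_DY\|)$. By Lemma S.3 and (2.5), its squared mean is at least $(1+\eta/2)|D|m\kappa$, except with probability $e^{-c_0n}$. Since $m\kappa^2\asymp L$, (S.1) gives $P(\mathcal B_D^c)\le Ce^{-c_0s\sqrt L}$.

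There are at most $2^s$ sets $D$. So the event $\mathcal E$ on which (S.6) and all the $\mathcal A_D$ and $\mathcal B_D$ hold has $P_\circ(\mathcal E)\to1$.

Now let $\theta\in\Theta_0$ have $v_0<\sigma^2/2$, and let $D$ be the set of weak groups that it omits. Under $P_\theta$, given $Y$ and the blocks outside $D$, we have $T_D\sim\chi^2_{|D|m}$. Chernoff's bound for $\{T_D\ge|D|w\}$ is $e^{-|D|mf(\kappa)/2}=G^{-|D|}$. Combining this with (S.5), and using $G^{s/\sqrt L}=e^{o(sL)}$ for small $D$,
$$P_\theta(\mathcal E)\le P_\theta(\mathcal A_D\cap\mathcal B_D)\le G^{-|D|}e^{-c_0sL+o(sL)}.$$
For a given $D$, these $\theta$ have prior mass at most $G^{|D|-s}e^{o(sL)}$. By (S.6) and Fubini's theorem,
$$\mathbb E_\circ\big[1_{\mathcal E}\,\Pi(\Theta_0,\,v_0<\sigma^2/2\mid Y,X)\big]\le2^se^{-c_0sL+o(sL)}\to0.\qquad∎$$

**Lemma S.6.** *For each fixed $\delta>0$, the posterior concentrates on those $\theta\in\Theta_0$ that contain every group with $a_g>\delta$ and satisfy*
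$$v_0\ge\sigma^2/2,\quad Y'\Omega_\theta Y\le2n,\quad|\operatorname{tr}(\Omega_\theta-\Omega_*)|\le\delta n,\quad\|(\Omega_\theta-\Omega_*)Y\|\le\delta\sqrt n.$$

*Proof.* Assume $\delta\le1/2$. If $a_g>\delta$, take $S=\{g\}$ in (S.4). Under $P$ we have $h\ge h_0:=\delta^2/(2A+1)$. Under $P_\theta$ with $v_g=0$ we have $h=0$. So all the events $\{\hat h_{\{g\}}\ge h_0/2\}$ occur with probability tending to one, and Lemma S.4(i) shows that these groups are included.

The bound on $v_0$ is Lemma S.5. The bound on $Y'\Omega_\theta Y$ follows from Lemma S.4(i), because this quantity is $\chi^2_n$ under $P_\theta$.

For the last two bounds, fix $X$ and a $\theta$ with $v_0\ge\sigma^2/2$. Let $\bar\Sigma=(\Sigma_\theta+\Sigma_*)/2$. Simultaneous diagonalization gives vectors $e_i$ and numbers $\nu_i\in(-1,1)$ with
$$\bar\Sigma^{-1}=\sum_ie_ie_i',\qquad\Omega_\theta=\sum_i\frac{e_ie_i'}{1+\nu_i},\qquad\Omega_*=\sum_i\frac{e_ie_i'}{1-\nu_i}.$$
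All three matrices have norm at most $2A$. If $\sum\nu_i^2>\delta^4n$, then
$$\int\min(\phi_\theta,\phi_*)\le\prod_i(1-\nu_i^2)^{1/4}\le e^{-\delta^4n/4}.$$

Otherwise at most $\delta^2n$ indices have $|\nu_i|>\delta$. Let $\Omega_\theta^\flat$ and $\Omega_*^\flat$ be the parts of the two sums over those indices. Each has trace at most $2A\delta^2n$. The remaining terms agree up to a factor $1\pm C\delta$, so the traces differ by at most $C\delta n$.

The form $Y'\Omega_\theta^\flat Y$ is chi-square under $\phi_\theta$, and $Y'\Omega_*^\flat Y$ is chi-square under $\phi_*$. Hence, outside a set of $\min(\phi_\theta,\phi_*)$-measure $e^{-c_0n}$, both are at most $2\delta^2n$, and $Y'\Omega_*Y\le2n$. Then $\|\Omega_\theta^\flat Y\|^2+\|\Omega_*^\flat Y\|^2\le C\delta^2n$. The remaining part of $(\Omega_\theta-\Omega_*)Y$ has squared norm at most
$$\|\bar\Sigma^{-1}\|\sum_{|\nu_i|\le\delta}\frac{4\nu_i^2(e_i'Y)^2}{(1-\nu_i^2)^2}\le C\delta^2\,Y'\Omega_*Y\le C\delta^2n.$$
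Apply Lemma S.4(ii), with $\delta/C$ in place of $\delta$. ∎

### S.3 Adding an Omitted Group

Fix a small $\delta>0$ and $g\in t$ with $a_g\le\delta$. Let $m=m_g$, with the corresponding $\kappa,\alpha,w,J$. Write $\xi=\xi_{\{g\}}$ and $\sigma_g^2=\sigma^2+a_g^2$. Let $\mathcal F_g$ be generated by $Y$ and $X_{-g}$. It determines $\xi$.

Call $\theta\in\Theta_0$ *regular for $g$* if $v_g=0$, $v_0\ge\sigma^2/2$, $Y'\Omega_\theta Y\le2n$, $\|\xi\|^2\le2n\sigma_g^2$, and each of
$$\operatorname{tr}\Omega_\theta,\qquad\|\Omega_\theta Y\|^2,\qquad\xi'\Omega_\theta Y/\sigma_g^2$$
is within $\delta n$ of $n$. This property is $\mathcal F_g$-measurable.

For $v\in[m\kappa/n,(1+\delta)m\kappa/n]$, let $\theta^v$ be obtained by setting $v_g=v$ and lowering $v_0$ by $v$. Note that $v=o(1)$. Put $B(\theta,v)=\phi_{\theta^v}(Y)/\phi_\theta(Y)$.

**Lemma S.7.** *Uniformly in such $g$, regular $\theta$, such $v$, and $c\in[0,\alpha]$,*
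$$\mathbb E\big[\min\{1,G/B(\theta,v)\}\mid\mathcal F_g\big]\le3G^{-2}+\exp\{-J(c,(1-C\delta)\lambda_g)+C\delta L\}.$$

*Proof.* We condition on $\mathcal F_g$ throughout. Rotate the group so that $\beta_g=(a_g,0,\dots,0)'$. The columns $x_1,\dots,x_m$ of $X_g$ are then independent. They are standard normal, except that
$$x_1\sim N(a_g\xi/\sigma_g^2,(1-h)I),\qquad h=a_g^2/\sigma_g^2\le A\delta^2.$$
The mean of $x_1$ has norm at most $C\delta\sqrt n$.

*Step 1: one column at a time.* Let $\tau=v/m$, $\Sigma_0=\Sigma_\theta$ and $\Sigma_i=\Sigma_{i-1}+\tau(x_ix_i'-I)$, so that $\Sigma_m=\Sigma_{\theta^v}$. Put $\Omega_i=(\Sigma_{i-1}-\tau I)^{-1}$, which has norm at most $4A$. Define
$$p_i=\frac\tau\kappa\operatorname{tr}\Omega_i,\quad\tilde p_i=\frac\tau\kappa x_i'\Omega_ix_i,\quad\rho_i=\frac\tau\kappa\|\Omega_iY\|^2,\quad z_i=\frac{x_i'\Omega_iY}{\|\Omega_iY\|}.$$
Subtracting $\tau I$ from $\Sigma_{i-1}$ changes twice the log likelihood by at least $\kappa(p_i-\rho_i)-C\tau^2n$. Adding $\tau x_ix_i'$ then changes it by exactly $-\log(1+\kappa\tilde p_i)+\kappa\rho_iz_i^2/(1+\kappa\tilde p_i)$. Since $m\tau^2n\le CL(1+\kappa)/n=o(L)$,
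$$2\log B\ge\sum_{i=1}^m\Big\{\kappa(p_i-\tilde p_i)+f(\kappa\tilde p_i)+\rho_i\Big(\frac{\kappa z_i^2}{1+\kappa\tilde p_i}-\kappa\Big)\Big\}-o(L).\tag{S.7}$$

*Step 2: an exceptional event.* Except with probability $2G^{-2}$,
$$\max_i\|x_i\|^2\le2n,\qquad\max_i|\tilde p_i-p_i|\le C\delta,\qquad\kappa\sum_{i\ge2}(\tilde p_i-p_i)\le\delta L.\tag{S.8}$$
Indeed, $\Omega_i$ depends only on the earlier columns. By (S.1), the first two bounds fail with probability at most $Cme^{-c_0n}\le G^{-2}$. For the third, multiply by $3/\delta$, exponentiate, and apply (S.2) successively. Its failure probability is at most $\exp(-3L+C\delta^{-2}m\tau^2n)\le G^{-2}$.

*Step 3: stability of the path.* Assume (S.8). Let $\Sigma_-=\Sigma_\theta-vI$ and $\Sigma_+=\Sigma_\theta+vK_g$, with inverses $\Omega_-$ and $\Omega_+$. The matrices $\Omega_\theta$ and $\Omega_i$ all lie between $\Omega_+$ and $\Omega_-$. Moreover,
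$$\operatorname{tr}(\Omega_--\Omega_+)\le C\operatorname{tr}(\Sigma_+-\Sigma_-)=o(n).$$

Put $\Delta=Y'(\Omega_--\Omega_+)Y$. We have $\Sigma_-\succeq(1-2Av)\Sigma_\theta$ and $\Sigma_m\succeq(1-2Av)\Sigma_+$. Also $\log\det\Sigma_m-\log\det\Sigma_\theta\le Cvn$. Together with $Y'\Omega_\theta Y\le2n$, these give $2\log B\ge\Delta-o(n)$. So if $\Delta>\delta^2n$, then $G/B\le G^{-2}$.

Suppose instead that $\Delta\le\delta^2n$. Any $\Omega$ between $\Omega_+$ and $\Omega_-$ satisfies $\|(\Omega_--\Omega)Y\|^2\le\|\Omega_-\|\Delta$. Hence $\|(\Omega_i-\Omega_\theta)Y\|\le C\delta\sqrt n$. By regularity, all of $p_i,\tilde p_i,\rho_i$ then lie in $[1-\delta_1,1+\delta_1]$, where $\delta_1=C\delta$.

*Step 4: an exponential moment.* Put $\tilde\alpha=\kappa/\{1+(1+\delta_1)\kappa\}$. The function $f(y)/y^2$ is decreasing, $mf(\kappa)=2L$, and $\kappa\le CL$. So in the last case of Step 3, (S.7) and (S.8) give
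$$2\log(B/G)\ge\sum_i\rho_i(\tilde\alpha z_i^2-\kappa)-C\delta L.$$
Let $\gamma=c/\alpha\in[0,1]$, and use $\min(1,G/B)\le(G/B)^\gamma$. It remains to bound the expectation of
$$\prod_i1\{|\rho_i-1|\le\delta_1\}\exp\{-\gamma\rho_i(\tilde\alpha z_i^2-\kappa)/2\}.$$

For $i\ge2$, given the earlier columns, $\rho_i$ is fixed and $z_i$ is standard normal. Twice the logarithm of the conditional mean of the $i$th factor is therefore at most
$$\gamma\rho_i(\kappa-\tilde\alpha)+f(\gamma\rho_i\tilde\alpha)\le(1+\delta_1)^2\{\gamma(\kappa-\alpha)+f(c)\}.$$
Here $m\{\gamma(\kappa-\alpha)+f(c)\}=cw-m\log(1+c)$, and this is at most $6L$ by Lemma S.1(a).

For $i=1$, we have $\|(\Omega_1-\Omega_\theta)Y\|=o(\sqrt n)$. So $z_1$ is normal with variance $1-h$ and squared mean at least $(1-C\delta)\lambda_g$. The same bound holds for the mean of this factor, multiplied by $2\exp[-(1-C\delta)\lambda_gc/\{2(1+c)\}]$.

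Multiplying the $m$ bounds gives the second term in the lemma. Steps 2 and 3 give the first. ∎

### S.4 Proof of Theorem 2.1

Let $\mathcal R_g$ be the set of $\theta$ that are regular for $g$. Apply Lemma S.6, and Lemma S.3 with $D=\emptyset$, both with a tolerance much smaller than $\delta$. With probability tending to one, we also have $\|\epsilon\|^2\le2n$, and $\|X_g\beta_g\|^2\le2na_g^2$ and $\|\xi_{\{g\}}\|^2\le2n\sigma_g^2$ for all $g\in t$.

On these events, if a $\theta$ described in Lemma S.6 omits an active group $g$, then $a_g\le\delta$ and $\theta\in\mathcal R_g$. Hence
$$\Pi(Z\ne t\mid Y,X)\le o_P(1)+\sum_{g\in t:\,a_g\le\delta}\Pi(\mathcal R_g\mid Y,X).$$

Each map $\theta\mapsto\theta^v$ multiplies prior measure by $q/\{(1-q)|\mathcal V|\}$, and different grid points $v$ give disjoint images. At least $\delta n/3$ grid points lie in the permitted range. Let $\bar q$ be the sum of their weights, so that $\delta/(9GL^3)\le\bar q\le1/G$.

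Let $\langle\cdot\rangle$ denote the average over these $v$ and over the posterior restricted to $\mathcal R_g$. The averaging measure is $\mathcal F_g$-measurable. Jensen's inequality gives
$$\Pi(\mathcal R_g\mid Y,X)\le\frac1{1+\bar q\langle B\rangle}\le\Big\langle\frac1{1+\bar qB}\Big\rangle\le\frac{9L^3}\delta\big\langle\min(1,G/B)\big\rangle.$$

For $g=g_j$, choose $c=\max(c_j,\eta\alpha/12)$. Lemma S.1(c) gives $\Lambda_c\le(1+\eta/4)\Lambda(m_g,j)$. For small $\delta$, (2.5) gives $(1-C\delta)\lambda_g\ge(1+\eta/2)\Lambda(m_g,j)$. Parts (a), (b) and (d) of Lemma S.1 now yield
$$J(c,(1-C\delta)\lambda_g)\ge\log j+\eta^2L/96.$$
By Lemma S.7, the expectation of the sum over $g$ is at most
$$\frac{9L^3}\delta\sum_{j\le s}\big(3G^{-2}+j^{-1}G^{C\delta-\eta^2/96}\big).$$
This tends to zero when $\delta$ is small enough. ∎

### S.5 Proof of Theorem 2.2

We use a truncated second moment against a null law with matched variance, as Reeves et al. (2019) do for binary sparse regression. We begin with a fact about chi-square laws.

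**Lemma S.8.** *Let $\bar\lambda=(1-\eta/2)\Lambda(m,j)$ and $T\sim\chi^2_m(\bar\lambda)$. Let $\mathcal L$ be the likelihood ratio of $\chi_m^2(\bar\lambda)$ to $\chi^2_m$. There is a $y$ such that $p=P(T\le y)$ satisfies*
$$p\ge1/G,\qquad(1-p)/(jp)\to0,\qquad\sup_{x\le y}\mathcal L(x)\le p\,G^{1-\eta/128}.$$

*Proof.* Let $c=(c_j-\eta\alpha/12)_+$, so that $\Lambda_c-\bar\lambda\ge\eta m\kappa/4$ by Lemma S.1. Tilt the law of $T$ by $e^{-cT/2}$. The tilted law is that of $\chi^2_m(\bar\lambda/(1+c))/(1+c)$. Its variance is at most $2m+4\bar\lambda\le C(m\kappa)^2/L$, and its mean is
$$y_c=w-(\Lambda_c-\bar\lambda)/(1+c)^2\le w-\eta m\kappa/16.$$
So $|T-y_c|\le m\kappa L^{-1/4}$ has tilted probability tending to one. Also, Lemma S.1(d) gives $-\log\mathbb Ee^{-c(T-y_c)/2}\le\ell(c)$.

Put $y_0=w-\eta m\kappa/32$. If $c=0$, then $P(T\le y_0)\to1$. If $c>0$, undoing the tilt and using Lemma S.1(c) gives
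$$P(T\le y_0)\ge e^{-\ell(c)-o(L)}\ge G^{c_0}/j.$$
The first two claims therefore hold for every $y\ge y_0$.

Divide $[y_0,w-\eta m\kappa/64]$ into $N=\lceil256/\eta\rceil$ equal intervals. Since $P(T\le y_0)\ge1/G$, one of them, say $[y,y']$, satisfies $P(T\le y')\le G^{1/N}P(T\le y)$.

By Stirling's formula, the $\chi_m^2$ density at $m(1+x)$ is at least $c_0e^{-mf(x)/2}/\{\sqrt m(1+x)\}$. On our interval, convexity gives $f(x)\le(1-\eta/64)f(\kappa)$. Since $\sqrt m\,\alpha\ge1/2$, the interval has $\chi_m^2$-probability at least $c_0G^{-1+\eta/64}$. The ratio $\mathcal L$ is increasing, so $\mathcal L(y)\le c_0^{-1}pG^{1/N+1-\eta/64}$. This proves the last claim. ∎

*Step 1: reduction to $jm\kappa=o(n)$.* If $sm\kappa\le4n$, replace $j$ by $\lceil j/L\rceil$. By Lemma S.1(c), this changes $\Lambda(m,j)$ by a factor $1+o(1)$. If $sm\kappa>4n$, then $\kappa\to0$ because $sL=o(n)$. Equation (2.3) then gives $na_{(1)}^2\le m\kappa/2$, and we take $j=1$.

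After decreasing $\eta$, we thus have both (2.6) and $jm\kappa=o(n)$. Label the active groups $1,\dots,s$ by increasing norm, and let $D=\{1,\dots,j\}$. Then $a_D^2=o(1)$.

*Step 2: a prior.* Place the $s$ labels at uniformly random distinct positions, and index the active blocks by their labels. For $g\in D$, let $b_g=a_gu_g$, with independent uniform unit vectors $u_g$. Along a subsequence, one of two cases holds.

- If $m/L\to\infty$, take $b_g\sim N(0,a_g^2I/m)$ for $g>j$. Put $\Omega=\Omega_D$ and $e=\Omega Y$.
- If $m=O(L)$, take $b_g=\beta_g$ for $g>j$. Put $\Omega=I/\sigma_D^2$ and $e=\Omega(Y-\sum_{g>j}X_g\beta_g)$. Here $r=o(n)$, so $\sigma^2\to1$.

In both cases $b\in\mathcal C_\zeta(\beta)$ with probability tending to one. It is therefore enough to show that the success event $\mathcal S$ of any selector has vanishing probability under the joint law, which we now denote by $P$.

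Given $\Omega$, we have $e\sim N(0,\Omega)$. By the trace bound of Lemma S.3 in the first case, and directly in the second, the event $\mathcal E=\{\|e\|^2\le(1+\eta/4)n\}$ has probability tending to one.

*Step 3: independent chi-square variables.* Let $\mathcal H$ be generated by the positions, $Y$ and all blocks outside $D$. The $u_g$ are independent of $\mathcal H$. Given $\mathcal H$ and the $u_g$, the vectors $X_gu_g$, $g\in D$, are jointly normal. Their means are $a_ge$ and their cross-covariances are $1\{g=h\}I-a_ga_h\Omega$. The remaining parts of these blocks are independent and standard normal.

On $\mathcal E$ we have $a_g^2\|e\|^2/\bar\lambda\le1-\eta/4$. Put $S_g=(I-a_g^2ee'/\bar\lambda)^{1/2}$ and $U_g=a_gS_g^{-1}\Omega^{1/2}$, and stack the $U_g$ into a $jn\times n$ matrix $U$. Then $\|U_g\|^2=O(a_g^2)$ and $\|U'U\|=o(1)$. Comparing means and covariances shows that on $\mathcal E$ the blocks can be generated as
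$$X_g=a_g\bar\lambda^{-1/2}\,eV_g'+S_gW_g,\qquad g\in D.$$
Here the $V_g\sim N(\bar\lambda^{1/2}u_g,I_m)$ are independent given the $u_g$. Independently of them, the stacked vectors $W_gu_g$ are $N(0,I-UU')$, and each $W_g$ is independently standard normal on $u_g^\perp$.

The variables $\|V_g\|^2$ are thus independent $\chi_m^2(\bar\lambda)$. Let $\mathcal T_g=\{\|V_g\|^2\le y\}$, with $y$ from Lemma S.8. By Chebyshev's inequality, at least $jp/2$ of these events occur with probability tending to one. Hence
$$P(\mathcal S)\le o(1)+\frac2{jp}\sum_{g\in D}P(\mathcal S\cap\mathcal E\cap\mathcal T_g).\tag{S.9}$$

*Step 4: change of measure.* Fix $g\in D$. Condition on $\mathcal H$ and on $(u_h,V_h,W_h)$ for $h\ne g$. Then $u_g$ is still uniform, and $W_gu_g\sim N(\mu_g,I-\Psi_g)$, where
$$I-\Psi_g=\{I+U_g(I-U'U)^{-1}U_g'\}^{-1}.$$
So $0\preceq\Psi_g\preceq U_g(I-U'U)^{-1}U_g'$, and $n\|\Psi_g\|^2=O(na_g^4)=o(m\kappa)$. Given $\mathcal H$ alone, $\mu_g$ is centered normal with covariance $\Psi_g-U_gU_g'$, whose norm is $o(a_g^2)$. Thus $\|\mu_g\|^2=o(m\kappa)$, except with probability $e^{-c_0n}$. These bounds are uniform in $g$.

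Let $Q_g$ be the law obtained by replacing $X_g$ with an independent standard normal block, leaving $Y$ and the other blocks unchanged. On $\mathcal E$, do this by making $(V_g,W_g)$ standard normal. Under $Q_g$, given the data and the other positions, the position of label $g$ is uniform on $G-s+1$ possibilities. Therefore $Q_g(\mathcal S)\le2/G$.

On $\mathcal E$, the conditional likelihood ratio is
$$dP/dQ_g=\mathbb E_u\{\mathcal L_u(V_g)\mathcal M_u(W_g)\}.$$
Here $\mathcal L_u(V)=\exp(\bar\lambda^{1/2}u'V-\bar\lambda/2)$, and $\mathcal M_u(W)$ is the density ratio of $N(\mu_g,I-\Psi_g)$ to $N(0,I)$ at $Wu$. For independent uniform $u,\tilde u$, put $\rho=u'\tilde u$. Gaussian integration under $Q_g$ gives $\mathbb E\,\mathcal L_u\mathcal L_{\tilde u}=e^{\bar\lambda\rho}$ and
$$\mathbb E\,\mathcal M_u\mathcal M_{\tilde u}=\det(I-\rho^2\Psi_g^2)^{-1/2}\exp\{\rho\,\mu_g'(I+\rho\Psi_g)^{-1}\mu_g\}\le e^{o(m\kappa)|\rho|}.$$
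The inequality holds outside the exceptional event for $\mu_g$.

Split the conditional second moment of $(dP/dQ_g)1_{\mathcal T_g}$ according to the size of $\rho$. Since $\mathbb E_u\mathcal L_u(V)=\mathcal L(\|V\|^2)$, the pairs with $m\kappa|\rho|\le147L$ contribute at most
$$G^{o(1)}\,\mathbb E_{Q_g}\{\mathcal L(\|V_g\|^2)^21_{\mathcal T_g}\}\le p^2G^{1-\eta/128+o(1)}.$$
For the other pairs, use $\bar\lambda\le4m\kappa$, $|\rho|\le1$ and $\mathbb Ee^{x\rho}\le e^{x^2/(2m)}$. They contribute at most
$$G^{-147}\,\mathbb Ee^{6m\kappa|\rho|}\le2G^{-147}e^{18\min(m\kappa,m\kappa^2)}\le G^{-2},$$
because $\min(m\kappa,m\kappa^2)\le2\alpha m\kappa\le8L$.

By Cauchy–Schwarz and $p\ge1/G$,
$$P(\mathcal S\cap\mathcal E\cap\mathcal T_g)\le e^{-c_0n}+(2/G)^{1/2}\big(p^2G^{1-\eta/128+o(1)}+G^{-2}\big)^{1/2}=o(p),$$
uniformly in $g$. Substituting into (S.9) gives $P(\mathcal S)\to0$. ∎
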